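\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{x^{\star}}
\newcommand{\as}{\alpha_{\star}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

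\begin{document}

\title{Phase Transition of Sum-of-Squares Programs for Linear Inverse Problems with Norm and Binary Prior Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Gaussian measurements, a program that imposes fixed convex priors has its phase transition at the statistical dimension of a cone. A known $\ell_2$ norm or a binary alphabet is not a convex prior. For such priors the sum-of-squares hierarchy offers stronger convex programs, which multiply the constraints with one another. This paper locates the phase transition of the hierarchy in two problems, when the measurement ratio $m/n$ tends to a constant $\alpha$ and the level is fixed as $n \to \infty$. For signals of linear sparsity whose amplitudes satisfy a mild regularity condition, knowledge of the $\ell_2$ norm leaves the threshold of $\ell_1$ minimization unchanged at every level, with or without non-negativity. For binary signals, the hierarchy does improve on the threshold $1/2$ of the convex hull. We give a scalar variational formula for a constant $\as \in (0.495, 0.5)$ such that every fixed level fails when $\alpha < \as$, and some level, depending on $\alpha$, succeeds when $\alpha > \as$. Both failure results rest on a deterministic lifting theorem. It extends a bounded, incoherent correlation matrix with a well-conditioned Hadamard square to a pseudo-expectation of any fixed degree on two-valued variables, and it preserves all linear equations exactly.
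\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a linear inverse problem, a signal in $\R^n$ has to be recovered from $m<n$ linear measurements. This requires prior information, such as sparsity, non-negativity, a known energy, or a finite alphabet. The usual method is to turn each piece of information into a convex constraint or penalty and to solve the resulting convex program.

Under Gaussian measurements these programs have a sharp phase transition, and its location is well understood. In \cite{DT09}, Donoho and Tanner located it for $\ell_1$ minimization. In \cite{CRPW, ALMT}, Chandrasekaran \textit{et al.} and Amelunxen \textit{et al.} expressed it through the size of a descent cone. For binary signals, the convex hull of the prior is a cube, and the transition is at $m=n/2$ \cite{DT10, MR}. In \cite{ZLL}, Zhang, Liu and Lei treated programs with several convex priors. One of their findings is that, when a norm is minimized, the constraint $\|x\|_2 \le \|\xs\|_2$ changes the statistical dimension by at most $1/2$. Thus a known energy appears to be worthless.

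However, this theory convexifies the prior before it looks at the measurements. The actual information is $\|x\|_2 = \|\xs\|_2$, and for very sparse signals it can save about half of the measurements (Proposition \ref{prop: nonconvex}). A convex program could try to exploit it by multiplying the prior constraints and the measurement equations, and convexifying afterwards. The sum-of-squares (SoS) hierarchy \cite{Lasserre, Parrilo} does this systematically, and each of its levels is a semidefinite program of polynomial size. Its feasible set is not a random section of a fixed convex set, so the statistical dimension does not describe it. We ask whether the hierarchy moves the phase transition, and if so, by how much.

Earlier work does not seem to answer this question. In \cite{FA}, Fosson and Abuabiah applied polynomial optimization to binary compressed sensing and reported numerical gains. In \cite{JMR}, Javanmard \textit{et al.} predicted thresholds of first-level relaxations for synchronization by methods of statistical physics. A sharp threshold was recently proved for the ellipsoid fitting program \cite{CPTX}. Lower bounds at higher levels go back to Grigoriev's theorem for one linear equation \cite{Grigoriev}. In \cite{MRX, KB}, second moments of unbiased signs were extended to degree four. In \cite{Kunisky}, Kunisky proposed an extension to all degrees based on multiharmonic polynomials, and carried it out for projections of nearly full rank, and at degree six for the Sherrington--Kirkpatrick model. In \cite{GJJPR}, Ghosh \textit{et al.} proved that SoS of degree $n^{\Omega(1)}$ cannot refute the presence of a sign vector in a random subspace of proportional dimension. Near a recovery threshold one needs \emph{biased} variables whose biases \emph{depend on the sensing matrix}, and the measurement equations must hold exactly.

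In this paper, we let $m/n \to \alpha \in (0,1)$, keep the level of the hierarchy fixed, and prove the following.
\begin{itemize}
\item For signals of linear sparsity with regular amplitudes (Assumption \ref{ass: signal}), no level gains anything from the exact $\ell_2$ norm. The threshold is that of plain $\ell_1$ minimization, both with and without non-negativity (Theorem \ref{th: norm}).
\item For binary signals, the threshold of the hierarchy is a constant $\as$ given by a scalar variational problem, and $0.495<\as<1/2$ (Theorem \ref{th: binary}). The level needed for success depends on $\alpha$. Hence a semidefinite program of polynomial size succeeds with a linear number of measurements fewer than the convex hull needs, but the saving is below one percent.
\end{itemize}
The two answers come from one mechanism. A solution of the hierarchy has a mean and a vector $\sigma$ of standard deviations. The mean is governed by classical convex geometry. Fluctuations of high rank inside a Gaussian null space are governed by one further inequality, $\|\sigma\|_1^2 \ge m \|\sigma\|_2^2$ (Theorem \ref{th: spread}). Our lifting theorem (Theorem \ref{th: lifting}) shows that higher moments create no further obstruction. The extra inequality costs nothing for unbounded signals, and it is binding for binary signals.

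Section \ref{sec: formulation} states the problems, and Section \ref{sec: prelim} collects known tools. Section \ref{sec: main} contains the two general theorems. Section \ref{sec: applications} derives the phase transitions from them, and Section \ref{sec: conclusion} concludes. The longer proofs are in the appendices.

\section{Problem Formulation} \label{sec: formulation}

\subsection{Linear Inverse Problem}
We observe $y = A\xs$, where $\xs \in \R^n$ is deterministic and $A \in \R^{m \times n}$ has independent standard normal entries. Throughout, $n \to \infty$ and $m/n \to \alpha \in (0,1)$.

For a sparse signal of known $\ell_2$ norm, we consider the following polynomial system in $(x,t) \in \R^n \times \R^n$:
\begin{equation} \label{eq: N}
Ax = y, \quad \|x\|_2^2 = \|\xs\|_2^2, \quad \sum_i t_i \le \|\xs\|_1, \quad t_i^2 = x_i^2, \quad t_i \ge \pm x_i \quad (1 \le i \le n). \tag{N}
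\end{equation}
If $\xs$ is known to be non-negative, we add the constraints $x_i \ge 0$ and call the system (N$_+$). For a signal $\xs \in \{-1,1\}^n$ we consider
\begin{equation} \label{eq: B}
Ax = y, \quad x_i^2 = 1 \quad (1 \le i \le n). \tag{B}
\end{equation}

\subsection{Sum-of-Squares Procedure}
\begin{definition}[Pseudo-expectation]
A level-$d$ pseudo-expectation for a system of polynomial equations $e_j = 0$ and inequalities $g_l \ge 0$ is a linear functional $L$ on the polynomials of degree at most $2d$ such that
$$
L(1) = 1, \qquad L(e_j p) = 0, \qquad L(g_{l_1} \cdots g_{l_r} p^2) \ge 0 \quad (r \ge 0),
$$
whenever the argument has degree at most $2d$.
\end{definition}

For fixed $d$, these conditions form a semidefinite program of size polynomial in $n$. We say that level $d$ \textit{succeeds} if every level-$d$ pseudo-expectation satisfies $L(x) = \xs$, and that it \textit{fails} otherwise. When $\|\xs\|_1$ is unknown, one drops the third constraint of \eqref{eq: N} and minimizes $L(\sum_i t_i)$. Theorem \ref{th: norm} covers this version too.

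\section{Preliminaries} \label{sec: prelim}

\subsection{Notations}
We write $g$ for a standard normal vector, $G$ for a standard normal scalar, and $u_+ = \max(u,0)$. For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the entrywise product. The orthogonal projection onto $\nul(A)$ is $P$, and $\kappa = 1 - m/n$. An event holds \textit{with high probability} (w.h.p.) if its probability tends to one. The positive constants $c, C$ do not depend on $n$ and may change from line to line. The symbol $\tO$ hides powers of $\log n$. The \textit{spread} of a vector $\sigma \ne 0$ is
$$
\spr(\sigma) = \|\sigma\|_1^2 / \|\sigma\|_2^2 .
$$

\subsection{Statistical Dimension}
The statistical dimension of a closed convex cone $\cC$ is $\delta(\cC) = \E \big( \sup \{ \ip{g}{u} : u \in \cC, \|u\|_2 \le 1\} \big)^2$.

\begin{fact}[{\cite[Theorem I]{ALMT}}] \label{fact: kinematic}
If $\delta(\cC) \ge m + cn$, then w.h.p. $\cC \cap \nul(A) \ne \{0\}$.
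\end{fact}

Define
\begin{equation} \label{eq: psi}
\psi_1(\rho) = \min_{\lambda \ge 0} \big\{ \rho(1+\lambda^2) + (1-\rho) \E (|G|-\lambda)_+^2 \big\},
\end{equation}
and define $\psi_2$ in the same way with $G$ in place of $|G|$. If $\xs$ has $(\rho+o(1)) n$ non-zero entries, then w.h.p. it is the unique minimizer of $\|x\|_1$ subject to $Ax=y$ when $\alpha > \psi_1(\rho)$. With non-negativity constraints, the same holds when $\alpha > \psi_2(\rho)$ \cite{DT09, ALMT, ZLL}.

\subsection{Gaussian Matrices}
\begin{fact}[Gordon \cite{Gordon}] \label{fact: gordon}
For a subset $T$ of the unit sphere and a continuous function $\phi$ on the sphere,
$$
\E \inf_{x \in T} \big( \|Ax\|_2 + \phi(x) \big) \ge \sqrt{m-1} - \E \sup_{x \in T} \big( \ip{g}{x} - \phi(x) \big).
$$
\end{fact}

\begin{fact}[Concentration \cite{Vershynin, Meckes}] \label{fact: concentration}
Let $F$ be $\ell$-Lipschitz in the Frobenius norm. Then $F(A)$ deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2\ell^2}$, and $F(P)$ does so with probability at most $2e^{-cnu^2/\ell^2}$. With probability at least $1-Ce^{-cn}$, all $m$ singular values of $A$ lie in $[c\sqrt{n}, 3\sqrt{n}]$.
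\end{fact}

\begin{fact}[Kashin, see {\cite[Chapter 6]{Pisier}}] \label{fact: kashin}
W.h.p., $\|A^T v\|_1 \ge cn\|v\|_2$ for all $v$. By duality, every $r \in \R^m$ then equals $Au$ for some $u$ with $\|u\|_\infty \le C\|r\|_2/n$.
\end{fact}

\section{Main Results} \label{sec: main}

\subsection{From Two Moments to Any Number of Moments}

A two-valued random variable with mean zero and variance one satisfies $\xi^2 = 1 + \beta \xi$, where $\beta$ is its third moment. The next theorem builds a pseudo-expectation for $n$ such variables from their correlation matrix. It involves no randomness.

\begin{theorem}[Lifting] \label{th: lifting}
Fix $d \ge 1$, $K \ge 1$ and $\zeta \in (0,1)$, and let $n \ge n_0(d,K,\zeta)$. Let $M$ be an $n \times n$ positive semidefinite matrix with unit diagonal such that
\begin{equation} \label{eq: incoherent}
\|M\| \le K, \qquad M \circ M \succeq K^{-1} I, \qquad |M_{ij}| \le n^{-\zeta} \quad (i \ne j),
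\end{equation}
and let $\beta \in [-K,K]^n$. Then the system
$$
\xi_i^2 = 1 + \beta_i \xi_i \quad (1 \le i \le n), \qquad \ip{a}{\xi} = 0 \quad (a \in \nul(M))
$$
has a level-$d$ pseudo-expectation with $L(\xi) = 0$ and $L(\xi \xi^T) = M$.
\end{theorem}
\begin{proof}
See Appendix \ref{app: lifting}.
\end{proof}

\begin{remark}
The idea that multiharmonic polynomials should govern such an extension is due to Kunisky \cite{Kunisky}. Our proof differs from \cite{Kunisky, GJJPR} in that it has no expansion in trees or graphs. We solve for the cumulants exactly, one degree at a time, and bound them by induction. This allows biases and requires no independence. On the other hand, our level is fixed, whereas the level in \cite{GJJPR} is a power of $n$.
\end{remark}

\subsection{Variances Supported by a Gaussian Null Space}

To use Theorem \ref{th: lifting}, we need a covariance matrix $\Sigma$ with $A\Sigma = 0$ and a prescribed diagonal. The spread of the standard deviations decides whether such a matrix of high rank exists.

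\begin{theorem}[Spread condition] \label{th: spread}
For every $\epsilon \in (0,1)$ there are constants $c_0, K > 0$, depending on $\epsilon$ and $\alpha$, such that w.h.p. both of the following hold.
\begin{enumerate}
\item Every non-zero $\Sigma \succeq 0$ with $A\Sigma = 0$ and $\|\Sigma\| \le c_0 \tr \Sigma$ satisfies $\spr(\sigma) \ge (1-\epsilon) m$, where $\sigma_i = \sqrt{\Sigma_{ii}}$.
\item For every $\sigma \in [\epsilon, 1]^n$ with $\spr(\sigma) \ge (1+\epsilon) m$, there is $\Sigma \succeq 0$ with $A\Sigma = 0$ and $\Sigma_{ii} = \sigma_i^2$, such that $M_{ij} = \Sigma_{ij}/(\sigma_i \sigma_j)$ satisfies \eqref{eq: incoherent} with $\zeta = 1/6$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app: spread}.
\end{proof}

Both statements hold simultaneously for all $\Sigma$ and $\sigma$. In particular, $\sigma$ may depend on $A$.

\section{Examples and Applications} \label{sec: applications}

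\subsection{Phase Transition with a Known $\ell_2$ Norm}

\begin{assumption} \label{ass: signal}
The signal has $(\rho+o(1))n$ non-zero entries, where $\rho \in (0,1)$. Moreover, $\|\xs\|_2^2 = O(n)$ and
$$
\lim_{\tau \downarrow 0} \limsup_{n \to \infty} \frac{1}{n} \# \{ i : 0 < |\xs_i| < \tau \} = 0 .
$$
\end{assumption}

This holds almost surely when the non-zero entries are drawn independently from a fixed law with finite variance.

\begin{theorem}[Known norm] \label{th: norm}
Let Assumption \ref{ass: signal} hold, and fix any $d \ge 1$. Consider either the system \eqref{eq: N} with $\psi = \psi_1(\rho)$, or, for $\xs \ge 0$, the system \textnormal{(N$_+$)} with $\psi = \psi_2(\rho)$.
\begin{enumerate}
\item If $\alpha > \psi$, then level $d$ succeeds w.h.p.
\item If $\alpha < \psi$, then level $d$ fails w.h.p. More precisely, some level-$d$ pseudo-expectation satisfies $\|L(x)\|_1 \le L(\sum_i t_i) \le \|\xs\|_1 - cn$, where $c>0$ does not depend on $d$.
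\end{enumerate}
\end{theorem}
\begin{proof}
The vector $L(x)$ satisfies the linear constraints on $x$, and $\|L(x)\|_1 \le \|\xs\|_1$. So the first part follows from the success of $\ell_1$ minimization. The second part is proved in Appendix \ref{app: norm}.
\end{proof}

Theorem \ref{th: norm} shows that the phenomenon found in \cite{ZLL} persists at every fixed level of the hierarchy. The next proposition shows that it is not caused by a lack of information.

\begin{proposition} \label{prop: nonconvex}
Let $\xs \in \{0, \pm 1\}^n$ have $s = (\rho + o(1))n$ non-zero entries. If $\alpha > \rho \big( \sqrt{2} + \sqrt{\log(1/\rho)} \big)^2$, then w.h.p. every real solution of \eqref{eq: N} has $x = \xs$.
\end{proposition}
\begin{proof}
Let $S$ be the support of $\xs$, and let $x = \xs + h$ satisfy the two norm constraints. Then $\|h_{S^c}\|_1 \le s - \|x_S\|_1$. The right side is at most $s$, and also at most $s - \ip{\xs}{x} = \|h\|_2^2/2$. Hence $\|h_{S^c}\|_1 \le \sqrt{s/2} \, \|h\|_2$. For $h \ne 0$ and $\lambda \ge 0$, it follows that
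$$
\frac{\ip{g}{h}}{\|h\|_2} \le \Big( \|g_S\|_2^2 + \sum_{i \notin S} (|g_i| - \lambda)_+^2 \Big)^{1/2} + \lambda \sqrt{s/2} .
$$
Take $\lambda^2 = 2 \log (1/\rho)$, use $\E(|G|-\lambda)_+^2 \le e^{-\lambda^2/2}$, and apply Facts \ref{fact: gordon} and \ref{fact: concentration}.
\end{proof}

Since $\psi_1(\rho) \sim 2\rho\log(1/\rho)$ as $\rho \to 0$, the exact norm is worth asymptotically at least half of the measurements for these signals.

\subsection{Phase Transition with Binary Constraints}

For $h \in [0,1]$, let $\sigma(h) = \sqrt{h(1-h)}$. We apply $\sigma$ to vectors entrywise. Define
\begin{equation} \label{eq: alphastar}
\as = \sup_{(G,H)} \min \left\{ \frac{(\E\, GH)^2}{\E H^2}, \ \frac{(\E\, \sigma(H))^2}{\E\, \sigma(H)^2} \right\}.
\end{equation}
The supremum is over all pairs of random variables with $G$ standard normal, $H \in [0,1]$ and $\E\,\sigma(H) > 0$. The supremum of the first ratio alone is $1/2$, the threshold of the cube. The second ratio is the spread condition of Theorem \ref{th: spread}.

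\begin{theorem}[Binary signals] \label{th: binary}
Let $\xs \in \{-1,1\}^n$, and consider the system \eqref{eq: B}.
\begin{enumerate}
\item If $\alpha > \as$, there is $d = d(\alpha)$, independent of $n$, such that level $d$ succeeds w.h.p.
\item If $\alpha < \as$, then every fixed level $d$ fails w.h.p. More precisely, some level-$d$ pseudo-expectation satisfies $\|L(x) - \xs\|_2 \ge c\sqrt{n}$, where $c>0$ does not depend on $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app: binary}.
\end{proof}

\begin{proposition} \label{prop: value}
We have $0.495 < \as < 1/2$.
\end{proposition}
\begin{proof}
We use $\E G_+ = 0.3989\ldots$ and $\E \sqrt{G_+} = 2^{-3/4} \Gamma(3/4)/\sqrt{\pi} = 0.4110\ldots$ For the lower bound, take $H = \min\{1, \tau(G_+ + b)\}$ with $b = 0.0058$, and let $\tau \downarrow 0$. The two ratios tend to
$$
\frac{1/4}{1/2 + 2b\, \E G_+ + b^2} > 0.4953 \quad \text{and} \quad \frac{(\E \sqrt{G_+ + b})^2}{\E G_+ + b} \ge \frac{(\E\sqrt{G_+} + \sqrt{b}/2)^2}{\E G_+ + b} > 0.498 .
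$$
For the upper bound, suppose that both ratios are at least $1/2 - o(1)$ along a sequence of pairs. We may assume that $\E\, GH > 0$. Put $\tau = (\E H^2)^{1/2}$ and $X = H/\tau$. Then
$$
\E (X - \sqrt{2} G_+)^2 \le 2 - 2\sqrt{2}\, \E\, GX \to 0.
$$
Since $X \le 1/\tau$ and $G_+$ is unbounded, $\tau \to 0$. Thus the $L^1$ distance between $\sigma(H)^2/\tau = X - \tau X^2$ and $\sqrt{2} G_+$ tends to zero. The second ratio then tends to $(\E\sqrt{G_+})^2 / \E G_+ < 0.43$, a contradiction.
\end{proof}

\begin{remark}
A vector is binary exactly when $\|x\|_\infty \le 1$ and $\|x\|_2^2 = n$. So Theorems \ref{th: norm} and \ref{th: binary} both concern a known $\ell_2$ norm. Without an amplitude bound, rare large jumps supply any variance at almost no $\ell_1$ cost, and the variances can all be made equal. For a binary variable the mean determines the variance. At the threshold of the cube, the resulting variances are too uneven to fit in the null space.
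\end{remark}

\begin{remark}
The failure results concern exactness of the relaxations, and not all efficient algorithms. Indeed, for uniformly random binary signals, state evolution shows that message passing drives the error to zero already for $\alpha > 0.48$ \cite{JGMS}. In the range $0.48<\alpha<0.495$ it does so although no fixed level of the hierarchy is exact.
\end{remark}

\section{Conclusion} \label{sec: conclusion}

This paper located the phase transition of the sum-of-squares hierarchy, at fixed levels and under proportionally many Gaussian measurements, for two nonconvex priors. For linearly sparse signals with regular amplitudes, a known $\ell_2$ norm does not move the threshold. For binary signals, the threshold moves from $1/2$ to $\as$. We have not determined the threshold of each individual level for binary signals, nor whether one level works for all $\alpha > \as$. Levels that grow like a power of $n$ also remain open.

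\appendices

\section{Proof of Theorem \ref{th: lifting}} \label{app: lifting}

In this appendix, $\varepsilon = n^{-\zeta}$, constants depend only on $d, K, \zeta$, and $n$ is large.

\subsection{Polynomials}

Let $v_1, \dots, v_n$ be unit vectors with Gram matrix $M$ that span a Euclidean space $E$. Let $\cP_k$ be the space of homogeneous polynomials of degree $k$ on $E$, with the inner product $\ip{p}{q} = (p(\nabla) q)(0)$. Up to a factor $\sqrt{k!}$ in the norm, $\cP_k$ is the space of symmetric tensors in $E^{\otimes k}$. We regard $v_j$ as a linear form. The adjoint of multiplication by $v_j$ is the derivative $\partial_j$ along $v_j$. For degrees at most $2d$,
\begin{equation} \label{eq: basic}
\|pq\| \le C \|p\| \|q\|, \qquad \sum_j \|\partial_j p\|^2 \le C \|p\|^2 .
\end{equation}
The first bound holds because symmetrization is a contraction, and the second because $\sum_j v_j v_j^T \preceq KI$. Define
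$$
\cH = \{ p : \partial_i^2 p = 0 \text{ for all } i \}, \qquad \cH^j = \{ p \in \cH : \partial_j p = 0 \}, \qquad \cI_k = \sum_j v_j^2 \cP_{k-2} .
$$
Then $\cP_k$ is the orthogonal sum of $\cH \cap \cP_k$ and $\cI_k$. If $p \in \cH$, then $\partial_j p \in \cH^j$.

Let $U$ be $\cH$ or $\cH^j$. For a polynomial $F(s,t)$ on $E \times E$, let $\|F\|_U$ be the norm of the bilinear form $(p,q) \mapsto \ip{F}{p \otimes q}$ on the elements of $U$ of degree at most $2d$. We will use
\begin{equation} \label{eq: product}
\ip{f}{pq} = \ip{f(s+t)}{p \otimes q}, \qquad \|F_1 F_2\|_U \le C \|F_1\|_U \|F_2\|_U .
\end{equation}
The identity follows from the definition of the inner product. It gives
$$
\ip{F_1F_2}{p \otimes q} = \ip{F_1(s,t) F_2(s',t')}{p(s+s') q(t+t')}.
$$
As $U$ is invariant under translations, $p(s+s')$ lies in $U \otimes U$, and its norm is at most $C\|p\|$. The inequality in \eqref{eq: product} follows, since the norm of a tensor product of bilinear forms is the product of their norms.

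Let $\Gamma = (M \circ M)^{-1}$ and $\omega_j = \sum_i \Gamma_{ij} v_i^2$. Since $\sum_i M_{ij}^2 \le K$, the columns of $M \circ M - I$ have norm $O(\varepsilon)$. So do the columns of $\Gamma - I = -\Gamma (M \circ M - I)$. As $\|M \circ M\| \le K$, we get
\begin{equation} \label{eq: omega}
\omega_j = v_j^2 + e_j, \qquad \|e_j\| \le C\varepsilon .
\end{equation}
Let $\Pi$ be the orthogonal projection of $E \otimes E$ onto the span of the tensors $v_j \otimes v_j$. Let $\Pi_{ab}$ denote $\Pi$ acting on the factors $a$ and $b$ of $E^{\otimes k}$. On $\cP_k$, define
$$
\cT f = \sum_{a<b} \Pi_{ab} f = \frac{1}{2} \sum_j \omega_j \, \partial_j^2 f .
$$
This operator is positive semidefinite, with kernel $\cH \cap \cP_k$ and range $\cI_k$.

\subsection{The Spectrum of $\cT$}

\begin{lemma} \label{lem: spectrum}
Let $2 \le k \le 2d$ and $N = \binom{k}{2}$.
\begin{enumerate}
\item Every non-zero eigenvalue of $\cT$ on $\cP_k$ is within $C\varepsilon$ of one of $1, \dots, N$.
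\item If $R_1, \dots, R_n \in \cP_{k-2}$ satisfy $\partial_i^2 R_j = \partial_j^2 R_i$ for all $i,j$, then some $F \in \cI_k$ satisfies $\partial_j^2 F = R_j$ for all $j$.
\item If $p \in \cH^j \cap \cP_{k-1}$, then $\dist(v_j p, \cH) \le C\varepsilon \|p\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Overlapping projections.} Let $X, Y \in E^{\otimes 3}$ have unit norm. Write $\Pi_{12} X = \sum_j v_j \otimes v_j \otimes x_j$ and $\Pi_{13} Y = \sum_j v_j \otimes y_j \otimes v_j$. Here $x_j$ and $y_j$ are contractions of $X$ and $Y$ with $\omega_j$, and $\sum_j \|x_j\|^2$ and $\sum_j \|y_j\|^2$ are at most $K$. Then
$$
\ip{\Pi_{12}X}{\Pi_{13}Y} = \sum_{i,j} M_{ij} \ip{v_i}{y_j} \ip{x_i}{v_j} = \sum_j \ip{v_j}{y_j} \ip{x_j}{v_j} + O(\varepsilon),
$$
where the terms with $i \ne j$ are bounded by the Cauchy--Schwarz inequality. By \eqref{eq: omega}, $\ip{x_j}{v_j} = \ip{X}{v_j^{\otimes 3}} + \ip{X}{e_j \otimes v_j}$ and $\sum_j \ip{X}{e_j \otimes v_j}^2 \le C\varepsilon^2$. The same holds for $Y$. Hence, in operator norm,
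\begin{equation} \label{eq: overlap}
\Pi_{12} \Pi_{13} = \Theta + O(\varepsilon), \qquad \Theta = \sum_j v_j^{\otimes 3} (v_j^{\otimes 3})^T \succeq 0 .
\end{equation}
Since $\Theta$ is symmetric, any two of the $\Pi_{ab}$ commute up to $O(\varepsilon)$. The product $\prod_{\nu=0}^N (\cT - \nu)$ would vanish if they commuted exactly. By expanding it and reordering its boundedly many terms, we see that it is $O(\varepsilon)$. So every eigenvalue of $\cT$ is within $C\varepsilon$ of one of $0, \dots, N$.

\textit{Solvability.} Let $\tau$ be the permutation $(13)(24)$ of the factors. Let $\mathcal{Z}$ be the space of tensors $R \in E^{\otimes k}$ that are symmetric in the last $k-2$ factors and satisfy $\Pi_{12} R = R$ and, if $k \ge 4$, $\tau \Pi_{34} R = \Pi_{34} R$. The families in part 2) correspond to $\mathcal{Z}$ through $R = \sum_j \omega_j \otimes R_j$. Let $S$ be the symmetrizer. Grouping permutations by the overlap of $\{1,2\}$ with its image gives
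$$
N \ip{R}{SR} = \|R\|^2 + 2(k-2) \ip{R}{(23)R} + \binom{k-2}{2} \ip{R}{\tau R} .
$$
By \eqref{eq: overlap}, $\Pi_{12} (23) \Pi_{12} = \Pi_{12}\Pi_{13}(23) = \Theta + O(\varepsilon)$. So the second term is at least $-C\varepsilon\|R\|^2$. Since $\tau R = \Pi_{34} \tau R$, we have $\ip{R}{\tau R} = \ip{\tau \Pi_{34} R}{R} = \|\Pi_{34}R\|^2$. Therefore
\begin{equation} \label{eq: gap}
N \ip{R}{SR} \ge (1 - C\varepsilon) \|R\|^2 \quad \text{for all } R \in \mathcal{Z} .
\end{equation}
For every symmetric $F$ we have $\Pi_{12}F \in \mathcal{Z}$. So $R \mapsto \Pi_{12} S R$ maps $\mathcal{Z}$ into itself. It is injective by \eqref{eq: gap}, and hence surjective. Thus every $R \in \mathcal{Z}$ equals $\Pi_{12} F$ for a symmetric $F$. Rescaling $F$ and projecting it onto $\cI_k$ proves part 2).

\textit{Spectral gap.} Let $\cT F = \lambda F$, where $F$ is a symmetric tensor of unit norm, and put $R = \Pi_{12}F$. Then $N SR = \lambda F$ and $N\|R\|^2 = \lambda$. So \eqref{eq: gap} gives $\lambda^2 \ge (1-C\varepsilon)\lambda$, which completes part 1).

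Finally, for $p \in \cH^j$ we have $\partial_i^2 (v_j p) = 2M_{ij} \partial_i p$, and this vanishes for $i = j$. By \eqref{eq: basic}, $\ip{v_jp}{\cT(v_jp)} \le C\varepsilon^2\|p\|^2$. Part 3) now follows from part 1).
\end{proof}

\subsection{Construction of $L$}

We construct a cumulant generating polynomial $W = W_2 + \dots + W_{2d}$. Put $W_2(s) = \|s\|_2^2/2$. For $k \ge 3$, choose $W_k \in \cI_k$ such that, for all $j$,
\begin{equation} \label{eq: recursion}
\partial_j^2 W_k = R_j := \beta_j \partial_j W_{k-1} - \sum_{l=2}^{k-2} \partial_j W_l \, \partial_j W_{k-l} .
\end{equation}
To see that this is possible, let $D_j = \partial_j^2 - \beta_j \partial_j - 1$ and $Z = \exp(W_2 + \dots + W_{k-1})$. By $\partial_j^2 W_2 = 1$ and the earlier steps of the recursion, $D_j Z$ equals $-R_j$ plus terms of degree higher than $k-2$. The terms of degree $k-4$ in $D_i D_j Z = D_j D_i Z$ give $\partial_i^2 R_j = \partial_j^2 R_i$. So Lemma \ref{lem: spectrum} provides $W_k$.

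For a polynomial $f$ on $E$ of degree at most $2d$, set $L(f) = \ip{e^W}{f}$. Extend $L$ to polynomials in $\xi$ by substituting $\xi_j = v_j$. Then $L(1) = 1$, $L(\xi) = 0$ and $L(\xi\xi^T) = M$. The linear equations hold because $\sum_j a_j v_j = 0$ for $a \in \nul(M)$. The quadratic equations hold because
$$
L\big( (v_j^2 - \beta_j v_j - 1) f \big) = \ip{D_j e^W}{f} = 0 \quad \text{for } \deg f \le 2d-2 .
$$
Only positivity remains to be proved.

\subsection{Bounds for the Cumulants}

\begin{lemma} \label{lem: cumulants}
Let $p, q$ be homogeneous polynomials whose degrees are positive and have sum $k \le 2d$.
\begin{enumerate}
\item We have $|\ip{W_k}{pq}| \le C\|p\|\|q\|$.
\item If $k \ge 3$ and $p,q \in \cH$, then $|\ip{W_k}{pq}| \le C\varepsilon\|p\|\|q\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=2$ we have $\ip{W_2}{pq} = \ip{p}{q}$. Let $k \ge 3$, and assume the lemma for smaller degrees. For $f \in \cP_k$, let $\|f\|_*$ be the infimum of $\sum_\mu \|p_\mu\|\|q_\mu\|$ over all decompositions $f = \sum_\mu p_\mu q_\mu$ into homogeneous factors of positive degrees. By \eqref{eq: basic} and Euler's identity in an orthonormal basis of $E$,
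$$
c\|f\| \le \|f\|_* \le C\sqrt{n} \|f\| .
$$
Let $w$ be the supremum of $|\ip{W_k}{f}|$ over $\|f\|_* \le 1$. Part 1) says that $w \le C$.

\textit{Reduction to the range of $\cT$.} Let $\ell = \lceil 1/\zeta \rceil + 1$, and define polynomials $\chi$ and $\phi$ by
$$
\chi(t) = \prod_{\nu=1}^N (1 - t/\nu)^\ell = 1 - t\phi(t) .
$$
They do not depend on $n$. By Lemma \ref{lem: spectrum}, $\chi(\cT)$ has norm at most $C\varepsilon^\ell \le C\varepsilon/n$ on $\cI_k$. Since $W_k \in \cI_k$, the comparison of the two norms gives
\begin{equation} \label{eq: reduction}
\big| \ip{W_k}{f} - \ip{W_k}{\cT\phi(\cT) f} \big| \le C\varepsilon w \|f\|_* .
\end{equation}
Write $p_j = \partial_j p$ and $q_j = \partial_j q$. By the product rule and \eqref{eq: omega},
\begin{equation} \label{eq: leibniz}
\cT(pq) = (\cT p) q + p (\cT q) + \sum_j (v_j p_j)(v_j q_j) + \sum_j e_j \cdot (p_j q_j) .
\end{equation}
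We have $\sum_j \|p_j\|\|q_j\| \le C\|p\|\|q\|$. Since $k \ge 3$, each $p_jq_j$ has positive degree. So the last sum has $*$-norm at most $C\varepsilon\|p\|\|q\|$, and $\cT$ is bounded in the $*$-norm.

\textit{Proof of part 1).} By induction, $\|q(\nabla) W_l\| \le C\|q\|$ whenever $1 \le \deg q < l < k$. With \eqref{eq: basic}, this shows that, for $l<k$ and homogeneous $q$ of positive degree,
\begin{equation} \label{eq: slices}
\|\partial_j W_l\| \le C, \qquad \sum_j \|q(\nabla) \partial_j W_l\|^2 \le C\|q\|^2 .
\end{equation}
The same two bounds hold with $R_j$ in place of $\partial_j W_l$. The first is immediate. For the second, consider a product $F_j F'_j$ in \eqref{eq: recursion}. Split $q(s+t)$ into its bihomogeneous components. Each has positive degree in $s$ or in $t$, say in $s$. Write it as $\sum_\mu q_\mu(s) u_\mu(t)$, where the $u_\mu$ are orthonormal and $\sum_\mu \|q_\mu\|^2 \le C\|q\|^2$. It contributes $\sum_\mu (q_\mu(\nabla) F_j)(u_\mu(\nabla) F_j')$ to $q(\nabla)(F_jF_j')$. Since $\sum_\mu \|u_\mu(\nabla) F_j'\|^2 \le C\|F_j'\|^2 \le C$, the squared norm of this contribution is at most $C\sum_\mu \|q_\mu(\nabla) F_j\|^2$. Summing over $j$ and using \eqref{eq: slices} proves the second bound.

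Now pair \eqref{eq: leibniz} with $W_k$. We have $\cT p = \sum_j v_j^2 r_j$, where $r_j = \frac12 \sum_i \Gamma_{ij} \partial_i^2 p$ and $\sum_j \|r_j\|^2 \le C\|p\|^2$. So the first term contributes $\sum_j \ip{q(\nabla) R_j}{r_j} = O(\|p\|\|q\|)$. The second term is bounded in the same way. The third contributes $\sum_j \ip{R_j}{p_jq_j} = O(\|p\|\|q\|)$. Hence $|\ip{W_k}{\cT f}| \le (C + C\varepsilon w)\|f\|_*$ for all $f$. By \eqref{eq: reduction}, $w \le C + C\varepsilon w$, and so $w \le C$.

\textit{Proof of part 2).} We first show that $\|(\partial_j W_l)(s+t)\|_{\cH^j} \le C\varepsilon$ for $2 \le l < k$. Let $p,q \in \cH^j$ be homogeneous with total degree $l-1$, and say $\deg q \ge 1$. If $l=2$, then $\partial_j W_2 = v_j$ is orthogonal to $pq$. If $l \ge 3$, then $\ip{\partial_j W_l}{pq} = \ip{W_l}{(v_jp)q}$. This is $O(\varepsilon\|p\|\|q\|)$ by part 3) of Lemma \ref{lem: spectrum} and both parts of the induction hypothesis.

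By \eqref{eq: product} and \eqref{eq: recursion}, it follows that $\|R_j(s+t)\|_{\cH^j} \le C\varepsilon$. If $p,q \in \cH$, then the first two terms of \eqref{eq: leibniz} vanish, and $p_j, q_j \in \cH^j$. Therefore
\begin{equation} \label{eq: small}
|\ip{W_k}{\cT(pq)}| \le C\varepsilon\|p\|\|q\| \quad \text{for } p,q \in \cH .
\end{equation}
Call $f$ \textit{good} if $f = \sum_\mu p_\mu q_\mu + f'$, where the factors lie in $\cH$ and have positive degrees, $\sum_\mu\|p_\mu\|\|q_\mu\| \le C$, and $\|f'\|_* \le C\varepsilon$. By \eqref{eq: leibniz} and part 3) of Lemma \ref{lem: spectrum}, $\cT$ maps good polynomials to good polynomials, with a larger constant. So $\phi(\cT)(pq)$ is good when $p,q \in \cH$ have unit norm. Part 2) now follows from \eqref{eq: reduction}, \eqref{eq: small} and $w \le C$.
\end{proof}

\subsection{Positivity}

For $p \in \cH$ of degree at most $d$, put $\hat{p} = e^{-W}(\nabla) p$. It equals $p$ plus terms of lower degree. By the identity in \eqref{eq: product},
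$$
L(\hat{p}^2) = \ip{e^{W(s+t) - W(s) - W(t)}}{p \otimes p} .
$$
The exponent is $\ip{s}{t} + F(s,t)$, where $F$ collects the components of $W_3(s+t), \dots, W_{2d}(s+t)$ that have positive degree in both variables. Lemma \ref{lem: cumulants} gives $\|F\|_{\cH} \le C\varepsilon$. Only the powers up to $d$ in the exponential series contribute. So \eqref{eq: product} gives
$$
L(\hat{p}^2) = \ip{e^{\ip{s}{t}}}{p \otimes p} + O(\varepsilon)\|p\|^2 = (1 + O(\varepsilon)) \|p\|^2 \ge 0 .
$$
Finally, let $f$ have degree at most $d$. By induction on the degree, using the decomposition of $\cP_k$ into $\cH \cap \cP_k$ and $\cI_k$, we can write $f = \hat{p} + \sum_j (v_j^2 - \beta_j v_j - 1) r_j$ with $p \in \cH$, $\deg p \le d$ and $\deg r_j \le d-2$. Hence $L(f^2) = L(\hat{p}^2) \ge 0$. This proves Theorem \ref{th: lifting}.

\section{Proof of Theorem \ref{th: spread}} \label{app: spread}

\subsection{Proof of Part 1)}

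Fix a small $\eta > 0$. Let $\mathcal{W}$ be the set of vectors $w$ with $\|w\|_2 \le 2$ whose entries are positive integer multiples of $\eta/\sqrt{n}$. It has at most $(C/\eta)^n$ elements. For $w \in \mathcal{W}$ and $D = \diag(w)$, define
$$
\Phi_w(A) = \min \big\{ \|AU\|_F + \|w\|_1^{1/2} \|D^{-1/2} U\|_F : \ U \in \R^{n \times n}, \ \|U\|_F = 1, \ \|U\|^2 \le c_0 \big\} .
$$
By the triangle inequality over the columns of $U$, this is at least the minimum of $\|Ax\|_2 + \|w\|_1^{1/2}\|D^{-1/2}x\|_2$ over unit vectors $x$. We apply Fact \ref{fact: gordon}, together with $\ip{g}{x} \le \|D^{1/2}g\|_2 \|D^{-1/2}x\|_2$. The variable $\|D^{1/2}g\|_2$ has mean at most $\|w\|_1^{1/2}$ and variance at most $\|D\|$. Hence
$$
\E \Phi_w \ge \sqrt{m-1} - \|D^{-1/2}\| \|D^{1/2}\| = \sqrt{m} - O(n^{1/4}) .
$$
The function $\Phi_w$ is $\sqrt{c_0}$-Lipschitz. If $c_0$ is small in terms of $\eta$, then Fact \ref{fact: concentration} and a union bound show that w.h.p. $\Phi_w \ge \sqrt{m} - \eta\sqrt{n}$ for all $w \in \mathcal{W}$.

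Let $\Sigma$ be as in the statement, with $\tr\Sigma = 1$. Take $U = \Sigma^{1/2}$, and take $w \in \mathcal{W}$ with $\sigma_i < w_i \le \sigma_i + \eta/\sqrt{n}$. Then $AU = 0$ and $\|D^{-1/2}U\|_F^2 \le \|w\|_1$. So
$$
\sqrt{m} - \eta\sqrt{n} \le \Phi_w \le \|w\|_1 \le \|\sigma\|_1 + \eta\sqrt{n}.
$$
This proves part 1) when $\eta$ is small.

\subsection{Two Lemmas on the Projection}

Call a matrix $P' \succeq 0$ \textit{regular} if $\|P'\| \le C$, $P' \circ P' \succeq cI$, and all entries of $P' - \kappa I$ are $\tO(n^{-1/2})$.

\begin{lemma} \label{lem: regular}
W.h.p., $P$ is regular, $\|P\one\|_\infty = \tO(1)$ and $\|P\one\|_2^2 \ge \kappa n/2$.
\end{lemma}
\begin{proof}
Since $\E P = \kappa I$, everything except the bound on $P \circ P$ follows directly from Fact \ref{fact: concentration}. Split a unit vector as $\lambda = \lambda' + \lambda''$, where $\lambda'$ contains the entries of modulus greater than $n^{-1/4}$. Then $\|\lambda'\|_1 \le n^{1/4}$, and the entrywise bounds give
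$$
\lambda^T (P \circ P) \lambda = \kappa^2 \|\lambda'\|_2^2 + \|P \diag(\lambda'') P\|_F^2 + o(1) .
$$
For fixed $\lambda''$, the middle term has mean at least $(\E P_{11}^2 - \E P_{12}^2)\|\lambda''\|_2^2 = \kappa^2\|\lambda''\|_2^2 - o(1)$. Its square root is $2n^{-1/4}$-Lipschitz in $P$. So the square root deviates from its mean by more than $n^{-1/8}$ with probability at most $2\exp(-cn^{5/4})$. It is also $1$-Lipschitz in $\lambda''$. A union bound over a $1/n$-net of the possible $\lambda''$ gives $P \circ P \succeq (\kappa^2 - o(1)) I$.
\end{proof}

\begin{lemma}[Correcting the diagonal] \label{lem: diagonal}
Let $P'$ be regular and $\eta \in [c,C]$. Let $r \in \R^n$ satisfy $\|r\|_2 = O(n^{3/10})$ and $-o(1) \le r_i \le C$, uniformly in $i$. Then there is $\Sigma$ with $\frac{\eta}{2} P' \preceq \Sigma \preceq CP'$ and $\Sigma_{ii} = \eta\kappa + r_i$, whose off-diagonal entries are $\tO(n^{-1/5})$.
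\end{lemma}
\begin{proof}
Let $w$ solve $((P' \circ P')w)_i = r_i + \eta(\kappa - P'_{ii})$, and put $\Sigma = \eta P' + P'\diag(w)P'$. This matrix has the required diagonal. We have $\|w\|_1 \le \sqrt{n}\|w\|_2 = O(n^{4/5})$. So in $\sum_l P'_{il} w_l P'_{lj}$, the terms with $l \notin \{i,j\}$ contribute $\tO(n^{-1/5})$. For $i=j$, this shows that $(P'_{ii})^2 w_i = r_i + o(1)$. Thus $-o(1) \le w_i \le C$, which gives the matrix inequalities. For $i \ne j$, it gives the bound on the off-diagonal entries.
\end{proof}

By the Schur product theorem, $\Sigma \succeq cP'$ implies $\Sigma \circ \Sigma \succeq c^2 P' \circ P'$. This is how we verify the second condition in \eqref{eq: incoherent}.

\subsection{Proof of Part 2)}

Choose a small constant $\eta$, and put $s_i = (\sigma_i^2 - \eta\kappa)^{1/2}$. Then $s$ lies in the set $\mathcal{S}$ of vectors in $[\epsilon/2,1]^n$ with spread at least $(1+\epsilon/2)m$.

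\textit{A resolvent with nearly the right diagonal.} Fix a deterministic $s \in \mathcal{S}$. With $b^2 = 4/\epsilon$, define
$$
u_j = b s_j + \mathrm{i} s_j^2, \qquad t_0 = m \Big/ \sum_j u_j, \qquad \lambda_j = 1/u_j - t_0, \qquad \Lambda = \diag(\lambda) .
$$
The $\lambda_j$ are bounded. The spread condition gives
$$
-\im \lambda_j \ge \frac{1}{b^2+1} - \frac{m}{b^2 \spr(s)} \ge \frac{1}{b^2+1} - \frac{1}{b^2+2} > 0 .
$$
Hence $R = P \big( P\Lambda P - \mathrm{i}(I-P) \big)^{-1} P$ has bounded norm, and it is a $C$-Lipschitz function of $P$ in the Frobenius norm. It is complex symmetric, so $\im R$ is a real matrix, with $\im R \succeq 0$ and $A \im R = 0$. We claim that
\begin{equation} \label{eq: resolvent}
\E R_{ij} = 0 \quad (i \ne j), \qquad \E R_{jj} = u_j + \tO(n^{-1/2}) .
\end{equation}
The first identity follows by changing the sign of a column of $A$.

For the second, let $a_j$ be the columns of $A$, and put $B = A\Lambda^{-1}A^T$ and $B_j = B - a_ja_j^T/\lambda_j$. We have $R = \Lambda^{-1} - \Lambda^{-1}A^TB^{-1}A\Lambda^{-1}$. So the Sherman--Morrison formula gives $R_{jj} = 1/(\lambda_j + t_j)$, where $t_j = a_j^T B_j^{-1} a_j$. The following statements hold with probability $1-O(1/n)$. The matrices $B$ and $B_j$ have norm at most $Cn$ and imaginary part at least $cnI$. So $t = \tr B^{-1}$ satisfies $|t| \le C$ and $\im t \le -c$. By the Hanson--Wright inequality \cite{Vershynin}, and since $B^{-1} - B_j^{-1}$ has rank one, $t_j = t + \tO(n^{-1/2})$ for all $j$.

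Put $z_j = 1/(\lambda_j + t)$. The identity $\tr(\Lambda R) = n-m$ now gives $\sum_j z_j = m/t + \tO(\sqrt{n})$. Compare this with $\sum_j u_j = m/t_0$. Taking imaginary parts in the two equations yields
$$
\sum_j |z_j|^2 \le (1-c) m/|t|^2, \qquad \sum_j |u_j|^2 \le m/|t_0|^2 .
$$
Subtracting the two equations yields
$$
(t_0 - t) \Big( \frac{m}{t t_0} - \sum_j z_j u_j \Big) = \tO(\sqrt{n}).
$$
By the Cauchy--Schwarz inequality, the second factor has modulus at least $cn$. So $t = t_0 + \tO(n^{-1/2})$, and \eqref{eq: resolvent} follows.

\textit{Uniformity.} Take a net of $\mathcal{S}$ with mesh $1/n$ in $\ell_\infty$, and take all matrices $X$ with at most $n$ non-zero entries, each equal to $\pm 1$. There are $e^{O(n\log n)}$ pairs. By Fact \ref{fact: concentration}, w.h.p. all of them satisfy
$$
|\ip{X}{\im R - \E \im R}| \le C\|X\|_F \sqrt{\log n}.
$$
So, for each point of the net, at most $\tO(n^{2/5})$ entries of $\im R - \E\im R$ exceed $n^{-1/5}$ in modulus. Given any $s \in \mathcal{S}$, use the matrix $R$ of the nearest point of the net. There is a set $J$ of $\tO(n^{2/5})$ indices such that $(\im R)_{ij} = s_i^2 \delta_{ij} + O(n^{-1/5})$ for all $i,j \notin J$.

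\textit{Removing the exceptional indices.} By Lemma \ref{lem: regular}, $\|P_{JJ} - \kappa I\| = o(1)$. Define $Qx = x - P_{\cdot J} P_{JJ}^{-1} x_J$. The matrix $Q$ has bounded norm and maps $\nul(A)$ into itself. Its rows in $J$ vanish, and each other row is within $\tO(n^{-3/10})$ of the corresponding row of $I$. So $\Sigma_1 = Q (\im R) Q^T$ vanishes on the rows and columns in $J$, and its other entries are $s_i^2\delta_{ij} + O(n^{-1/5})$. Apply Lemma \ref{lem: diagonal} with $P' = P$ and $r_i = s_i^2 - (\Sigma_1)_{ii}$ to get a matrix $\Sigma_2$. Then $\Sigma = \Sigma_1 + \Sigma_2$ has all the required properties.

\section{Proof of Theorem \ref{th: norm}} \label{app: norm}

Let $\alpha < \psi$. We first find a solution of $Ax=y$ whose $\ell_1$ and $\ell_2$ norms are both too small. We then restore the $\ell_2$ norm by rare large jumps.

\subsection{The Mean}

Let $S$ be the support of $\xs$, and put $\ell(h) = \sum_{i \in S} \sign(\xs_i) h_i + \sum_{i \notin S} |h_i|$. For small constants $\gamma, \tau_0 > 0$, let $\cC$ be the convex cone of all $h$ such that
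$$
\ell(h) \le -\gamma n \|h\|_\infty, \qquad \ip{\xs}{h} \le -\gamma n \|h\|_\infty .
$$
For (N$_+$), we also require $h_i \ge \gamma\|h\|_\infty$ whenever $\xs_i < \tau_0$. We claim that $\delta(\cC) \ge m + cn$ for suitable $\gamma$ and $\tau_0$.

Let $\lambda > 0$ be the minimizer in \eqref{eq: psi}, or in its analogue for $\psi_2$. Put $f(z) = \sign(z)(|z|-\lambda)_+$ for \eqref{eq: N}, and $f(z) = (z-\lambda)_+$ for (N$_+$). Stationarity gives $(1-\rho)\E|f(G)| = \rho\lambda$. For a small $\epsilon > 0$, set $u_i = g_i - (\lambda+\epsilon)\sign(\xs_i)$ on $S$, and $u_i = f(g_i)$ off $S$. In probability,
$$
\ip{g}{u}/n \to \psi, \qquad \|u\|_2^2/n \to \psi + \rho(2\lambda\epsilon + \epsilon^2), \qquad \ell(u)/n \to -\rho\epsilon .
$$
Assumption \ref{ass: signal} gives $\|\xs\|_1 \ge cn$ and $\|\xs\|_2 \le C\sqrt{n}$, so w.h.p. $\ip{\xs}{u} \le -cn$. Now clip the entries of $u$ to $[-T,T]$. For (N$_+$), also raise the entries with $\xs_i < \tau_0$ to at least $1/T$. If $T$ is large and $\tau_0$ is small, this moves $u$ by an arbitrarily small multiple of $\sqrt{n}$, w.h.p. For small $\gamma$, the new vector lies in $\cC$ and satisfies $\ip{g}{u}/\|u\|_2 \ge \sqrt{m + cn}$, w.h.p. This proves the claim.

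By Fact \ref{fact: kinematic}, w.h.p. there is $h \in \cC \cap \nul(A)$ with $\|h\|_\infty = 1$. Put $\bar{x} = \xs + \tau h$. Then $A\bar{x} = y$ and
$$
\|\bar{x}\|_1 \le \|\xs\|_1 + \tau\ell(h) + 2\tau \#\{ i : 0 < |\xs_i| < \tau \}.
$$
So, for a small constant $\tau \le \tau_0/2$,
\begin{equation} \label{eq: slack}
\|\bar{x}\|_1 \le \|\xs\|_1 - \tau\gamma n/2, \qquad \|\bar{x}\|_2^2 \le \|\xs\|_2^2 - \tau\gamma n .
\end{equation}
For (N$_+$), we also have $\bar{x}_i \ge \tau\gamma$ for all $i$.

\subsection{The Fluctuations}

Let $J$ index the $\lceil (1+\alpha)n/2 \rceil$ entries of $\xs$ of smallest modulus. This set is deterministic, and $|\bar{x}_i| \le C$ on $J$. For $i \notin J$, fix $x_i = \bar{x}_i$ and $t_i = |\bar{x}_i|$. Put
$$
\sigma^2 = (\|\xs\|_2^2 - \|\bar{x}\|_2^2)/|J| \in [c,C].
$$
Let $b$ be a large constant. For $i \in J$, consider the two points
$$
x_i^- = \bar{x}_i - \sigma^2/b_i, \qquad x_i^+ = \bar{x}_i + b_i, \qquad \text{where } |x_i^-| + |x_i^+| = b .
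$$
By continuity, there is a solution $b_i = b + O(1)$, with an error bounded independently of $b$. The law on these two points with mean $\bar{x}_i$ has variance $\sigma^2$. Its mean absolute value $\mu_i$ is at most $|\bar{x}_i| + 2\sigma^2/b_i$. Put $\mu_i = |\bar{x}_i|$ off $J$. By \eqref{eq: slack}, for large $b$,
$$
\sum_i \mu_i \le \|\xs\|_1 - \tau\gamma n/4,
$$
and $x_i^- \ge 0$ in the case of (N$_+$).

For $i \in J$, write $x_i = \bar{x}_i + \sigma\xi_i$. The two points are the solutions of $\xi_i^2 = 1 + \beta_i\xi_i$, where $\beta_i = b_i/\sigma - \sigma/b_i$ is bounded. Let $t_i$ be the affine function of $\xi_i$ that equals $|x_i|$ at both points. Put $w_i = x_i^- + x_i^+ = b + O(1)$. Each of $x_i^2 - w_ix_i$ and $x_i^2 - bt_i$ takes the same value at both points. Therefore, modulo the quadratic equations,
\begin{equation} \label{eq: linearized}
\|x\|_2^2 = \|\xs\|_2^2 + \sigma\ip{w}{\xi}, \qquad \sum_i t_i = \sum_i \mu_i + \sigma\ip{w}{\xi}/b .
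\end{equation}
It thus suffices to impose $A_J\xi = 0$ and $\ip{w}{\xi} = 0$.

Apply Lemma \ref{lem: regular} to $A_J$, so that $P$ and $\kappa$ now refer to this matrix. Put $v = P\one/\sqrt{n}$. Then $\|v\|_\infty = \tO(n^{-1/2})$, and $\ip{w}{v} \ge c\sqrt{n}$ for large $b$. Let $Q = I - vw^T/\ip{w}{v}$ and $P' = QPQ^T$. Then $A_JP' = 0$ and $w^TP' = 0$. Moreover, $P' - P = vz^T + zv^T$ for a vector $z$ with $\|z\|_2 \le C$. So the entries of $P'-P$ are $\tO(n^{-1/2})$, and
$$
\|P' \circ P' - P \circ P\| \le 2\|P'+P\| \|v\|_\infty \|z\|_\infty = o(1).
$$
Hence $P'$ is regular. Lemma \ref{lem: diagonal}, with $\eta = 1/\kappa$ and $r=0$, gives a matrix $M$ with unit diagonal that satisfies \eqref{eq: incoherent}, $A_JM = 0$ and $Mw = 0$.

Let $L$ be given by Theorem \ref{th: lifting} at level $2d$. By \eqref{eq: linearized}, it satisfies all equations of the system. Modulo the equations for $\xi$, the slack $\|\xs\|_1 - \sum_i t_i$ is a constant, which is at least $\tau\gamma n/4$. Every other inequality is an affine function of at most one $\xi_i$ and is non-negative at both points. It is therefore congruent to the square of an affine function. So a product $g_{l_1}\cdots g_{l_r}p^2$ of degree at most $2d$ is congruent to a square of degree at most $4d$, on which $L$ is non-negative. This proves Theorem \ref{th: norm}.

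\section{Proof of Theorem \ref{th: binary}} \label{app: binary}

Put $z_i = (1 - \xs_i x_i)/2$. Since $A\diag(\xs)$ has the same law as $A$, we may work with the system $Az = 0$, $z_i^2 = z_i$. Success means that $L(z) = 0$ for every $L$. The mean $h = L(z)$ always lies in $\nul(A) \cap [0,1]^n$. The covariance $\Sigma = L(zz^T) - hh^T$ satisfies $\Sigma \succeq 0$, $A\Sigma = 0$ and $\Sigma_{ii} = \sigma(h_i)^2$.

\subsection{Success above $\as$}

Fix $a \in (\as, \alpha)$. We claim that, w.h.p., every non-zero $h \in \nul(A) \cap [0,1]^n$ satisfies
\begin{equation} \label{eq: twofacts}
\|\sigma(h)\|_2^2 \ge c_1 \|h\|_1, \qquad \spr(\sigma(h)) < an ,
\end{equation}
where $c_1 > 0$ is a constant.

For fixed $v \ne 0$, the probability that $\|Av\|_2 \le \eta\sqrt{m}\|v\|_2$ is at most $(C\eta)^m$. So w.h.p. $\|Av\|_2 \ge c\sqrt{n}\|v\|_2$ for all $v \in \{0,1\}^n$. Let $v$ be a nearest such vector to $h$. Then $\|h-v\|_2^2 \le \|h-v\|_1 \le 2\|\sigma(h)\|_2^2$. Since $Av = A(v-h)$, we also have $\|v\|_1 = \|v\|_2^2 \le C\|h-v\|_2^2$. This gives the first bound in \eqref{eq: twofacts}.

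For the second bound, let $h \in [0,1]^n$ be any vector with $\sigma(h) \ne 0$ and $\spr(\sigma(h)) \ge an$. Given $g$, let $\Delta(g)$ be the quadratic Wasserstein distance between the empirical law of its entries and the standard normal law. Couple a uniform index $I$ with $G$ so that $\E(g_I - G)^2 = \Delta(g)^2$, and put $H = h_I$. The second ratio in \eqref{eq: alphastar} is at least $a > \as$, so the first is at most $\as$. Hence
$$
\ip{g}{h} \le \big(\sqrt{\as} + \Delta(g)\big)\sqrt{n}\|h\|_2 .
$$
Since $\E\Delta(g) \to 0$, Facts \ref{fact: gordon} and \ref{fact: concentration} show that w.h.p. no such $h$ lies in $\nul(A)$. This proves \eqref{eq: twofacts}.

Apply part 1) of Theorem \ref{th: spread} with $(1-\epsilon)\alpha > a$. With \eqref{eq: twofacts}, it shows that every pseudo-expectation with non-zero mean satisfies
$$
\|\Sigma\| > c_0 \tr\Sigma, \qquad \varrho(L) := \tr\Sigma / \|h\|_1 \in [c_1, 1] .
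$$
We now condition on single variables, as in the correlation rounding of Barak, Raghavendra and Steurer \cite{BRS}. Let $L$ have level $d \ge 2$ and non-zero mean. Some $j$ with $\Sigma_{jj} > 0$ satisfies
$$
\sum_i \Sigma_{ij}^2/\Sigma_{jj} \ge \|\Sigma\|_F^2/\tr\Sigma \ge c_0^2\tr\Sigma .
$$
The functionals $L(z_j\,\cdot)/h_j$ and $L((1-z_j)\,\cdot)/(1-h_j)$ are pseudo-expectations of level $d-1$. With weights $h_j$ and $1-h_j$, their means average to $h$, and the traces of their covariances average to $\tr\Sigma - \sum_i\Sigma_{ij}^2/\Sigma_{jj}$. So one of them, say $L'$, has non-zero mean and $\varrho(L') \le (1-c_0^2)\varrho(L)$. Iterating gives a contradiction if $(1-c_0^2)^{d-1} < c_1$. This proves part 1).

\subsection{A Stable Profile below $\as$}

To prove failure, we must find a vector in $\nul(A)$ with a nearly optimal profile in \eqref{eq: alphastar}. This is not a convex problem. We first show that the profile can be chosen to satisfy a stability condition.

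\begin{lemma} \label{lem: profile}
If $\alpha < \as$, there is a smooth, increasing, Lipschitz function $f : \R \to (0,1)$ such that $\E f'(G)^2 < \E f(G)^2$, and both ratios in \eqref{eq: alphastar} exceed $\alpha$ for $H = f(G)$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop: value}, we can fix $a$ with $\max(\alpha, 0.46) < a < \as$. For $t,\theta \ge 0$ and $\nu \ge 1$, define
$$
F(t,\theta,\nu) = \E \min_{h \in [0,1]} \Big[ \sigma(h)^2 - 2\theta\sigma(h) + a\theta^2 + \nu\big(h^2 - 2tGh + at^2\big) \Big] .
$$
Take a pair $(G,H)$ for which both ratios exceed $a$ and $\E\, GH > 0$. At $t = \E\, GH/a$ and $\theta = \E\,\sigma(H)/a$, we get $F \le -\epsilon_0 < 0$ for all $\nu \ge 1$. For a large constant $\bar\nu$, let $(t,\theta)$ minimize $\max_{1 \le \nu \le \bar\nu} F$. This function is continuous and coercive, so the minimum exists, and it is at most $-\epsilon_0$.

\textit{The minimizer is interior.} We have $a\theta^2 - 2\theta\sigma(h) \ge -h/a$ and $h^2 - 2tGh \ge h^2/2 - 2t^2G^2$. Hence $F(t,\theta,\nu) \ge -1/(2a^2\nu) - 2\nu t^2$. Choosing $\nu = \max\{1, 1/(a^2\epsilon_0)\}$ shows that $t \ge c$, with $c$ independent of $\bar\nu$.

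Next, let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, and put $s = 1/(2t)$. The classical Mills ratio bound gives $\varphi(s)/\bar\Phi(s) \le (s+\sqrt{s^2+4})/2 \le e^{s/2}$. Thus $\varphi(s)^2/\bar\Phi(s) \le e^{1/8}/\sqrt{2\pi} < a$. It follows that $F(t,0,1) = \bar\Phi(s) - 2t\varphi(s) + at^2 \ge 0$. So $\theta > 0$.

\textit{Stationarity.} The expression in brackets has second derivative $2(\nu - 1 + Z)$ in $h$, where $Z = \theta/(4\sigma(h)^3) \ge 2\theta$. Its slope is infinite at both endpoints. So it has a unique minimizer $h = f(G) \in (0,1)$, which is a smooth function of $G$ with bounded derivative
$$
f'(G) = tY, \qquad Y = \frac{\nu}{\nu - 1 + Z} .
$$
The function $F$ is strictly concave in $\nu$, since its second derivative is $-2\E[(f-tG)^2/(\nu-1+Z)]$. So the maximizing $\nu$ is unique, and we fix it from now on. By Danskin's theorem, the derivatives of $F$ in $t$ and $\theta$ vanish:
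$$
\E\, Gf = at, \qquad \E\,\sigma(f) = a\theta .
$$
By Gaussian integration by parts, the first equation says that $\E Y = a$. Since $\sigma(f) < 1/2$ almost surely, the second gives $\E Z^{-1} < \E\,\sigma(f)/\theta = a$.

\textit{Stability.} The function $\mu \mapsto 1/(1+\mu(Z-1))$ is convex on $[0,1]$. Comparing its value at $1$ with its tangent at $1/\nu$ gives $Z^{-1} \ge Y + (\nu-1)(Y^2 - Y)$. Taking expectations, we get $(\nu-1)(\E Y^2 - a) < 0$. Hence $\nu > 1$ and $\E Y^2 < a$. Since $\nu > 1$, the derivative $\Delta := \partial_\nu F = \E f^2 - at^2$ is non-negative. Therefore
$$
\E f'^2 < at^2 \le \E f^2 .
$$

\textit{The two ratios.} At our point, $F = \E\,\sigma(f)^2 - a\theta^2 + \nu\Delta < 0$. So $\E\,\sigma(f)^2 < a\theta^2 = (\E\,\sigma(f))^2/a$, and the second ratio exceeds $a$. Moreover, either $\Delta = 0$, or $\nu = \bar\nu$ and $\Delta \le a\theta^2/\bar\nu \le 1/(4a\bar\nu)$. The first ratio is $a^2t^2/(at^2+\Delta)$. Since $t \ge c$, it exceeds $\alpha$ when $\bar\nu$ is large.
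\end{proof}

\subsection{Failure below $\as$}

Take $f$ from Lemma \ref{lem: profile}, and let $\alpha_1 = (\E f')^2/\E f^2$. This is the first ratio, so $\alpha < \alpha_1 \le 1/2$. The function $\phi = f \cdot \E f'/\E f^2$ satisfies $\E\phi' = \E\phi^2 = \alpha_1$ and $\E\phi'^2 < \alpha_1$. We realize this profile by an iteration of the type introduced by Bolthausen \cite{Bolthausen}. Related constructions of vectors with a prescribed empirical law appear in \cite{MZ}.

Append independent Gaussian rows to $A$ until it has $m' = \lceil \alpha_1 n \rceil$ rows. Divide by $\sqrt{m'}$, and call the result $A'$. Starting from $w^0 = \sqrt{\alpha_1}\,\one$ and $r^{-1} = 0$, set
$$
r^k = r^{k-1} - A'w^k, \qquad u^k = w^k + A'^T r^k, \qquad w^{k+1} = \phi(u^k) .
$$
This is approximate message passing, with Onsager coefficient $\E\phi'/\alpha_1 = 1$. The state evolution theorem \cite{BM, BMN} gives the following limits in probability, for each fixed $k$. The empirical law of $u^k$ tends to the standard normal law, $\|r^k\|_2^2/m' \to 1$, and $\ip{r^k}{r^{k+1}}/m' \to q_k$. Here
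$$
q_0 = \E\phi(G)/\sqrt{\alpha_1}, \qquad q_{k+1} = \Psi(q_k), \qquad \Psi(q) = \E\,\phi(G)\phi(G')/\alpha_1 ,
$$
where $G$ and $G'$ are jointly standard normal with correlation $q$.

By the Hermite expansion, $\Psi$ is convex on $[0,1]$, with $\Psi(1) = 1$ and $\Psi'(1) = \E\phi'^2/\alpha_1 < 1$. So $q_k \to 1$. Since $A'w^{k+1} = r^k - r^{k+1}$, for every $\epsilon > 0$ there is a fixed $k$ such that $h^1 = f(u^k) \in (0,1)^n$ satisfies $\|Ah^1\|_2 \le \epsilon n$ w.h.p. The empirical law of $h^1$ tends to the law of $f(G)$.

It remains to move $h^1$ into the null space and away from the faces of the cube. Consider the cone $\{h : h_i \ge \gamma\|h\|_\infty \text{ for all } i\}$. Testing with the vector $g$ clipped to $[\gamma^{1/2}, \gamma^{-1/2}]$ shows that its statistical dimension is at least $m + cn$ for a small $\gamma$, because $\alpha < 1/2$. By Fact \ref{fact: kinematic}, w.h.p. $\nul(A)$ contains some $h^0 \in [\gamma,1]^n$. By Fact \ref{fact: kashin}, there is $e$ with $Ae = Ah^1$ and $\|e\|_\infty \le C\epsilon$. Choose a small $\eta$, and then $\epsilon$ with $C\epsilon \le \eta\gamma/4$. Put
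$$
h = (1-\eta)(h^1 - e) + \eta h^0/2 .
$$
Then $Ah = 0$, all entries of $h$ lie in $[\eta\gamma/4, 1-\eta/4]$, and $\|h - h^1\|_\infty \le 2\eta$. The function $\sigma$ is uniformly continuous, and the second ratio of $f(G)$ exceeds $\alpha$. So, for small $\eta$, w.h.p. $\spr(\sigma(h)) \ge (1+c)m$.

Apply part 2) of Theorem \ref{th: spread} to $\sigma(h)$. Then apply Theorem \ref{th: lifting} to the resulting matrix $M$, with $\beta_i = (1-2h_i)/\sigma(h_i)$. Under the substitution $z_i = h_i + \sigma(h_i)\xi_i$, the quadratic equations become $z_i^2 = z_i$. The equations $Az=0$ follow from $Ah = 0$ and $A\Sigma = 0$. We obtain a level-$d$ pseudo-expectation with $L(z) = h$, and $\|h\|_2 \ge \eta\gamma\sqrt{n}/4$. This proves part 2).

\end{document}
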